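\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite,framed}

\newcommand{\F}{\mathbb{F}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dichi}{\vec{\chi}}
\DeclareMathOperator{\lind}{lind}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\title{Linear Index Coding and Clique Covers:\\
The Order of the Largest Gap over a Fixed Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{EJ}, Ebrahimi and Jafari Siavoshani used the universal digraphs $H_k^q$ to bound the scalar linear index $\lind_q(G)$ from below, in terms of the chromatic number $\chi(\compl G)$ and of the ratio $|G|/\omega(G)$. The first bound, which goes back to Langberg and Sprintson \cite{LS}, says that $\lind_q(G)\le k$ forces $\chi(\compl G)\le (q^k-1)/(q-1)$.

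In this paper we study how far these bounds can be improved. For every fixed $q$, we prove that the largest value of $\chi(\compl G)$ over undirected graphs with $\lind_q(G)\le k$ is $\Theta(q^k/k)$. In particular, Peeters' universal graph $G_k$ has chromatic number $\Theta(2^k/k)$. Consequently, every undirected graph with $\chi=\chi(\compl G)\ge2$ satisfies $\lind_2(G)\ge\log_2\chi+\log_2\log_2\chi-O(1)$, and this is tight up to the additive constant. The same holds for digraphs with the dichromatic number in place of $\chi$. The main tool is a covering of all pairs of words of length $n$ by $O(q^n/n)$ chains of rectangles, which avoids the loss in the greedy covering.

Our second result concerns the ratio bound. For $k\ge3$, the largest value of $|G|/\omega(G)$ over undirected graphs with $\lind_q(G)\le k$ is $\Theta(q^{k-2}/(k\log q))$, with constants independent of $q$ and $k$.
\end{abstract}

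\section{Introduction}
In the index coding problem \cite{BK}, one sender serves many receivers, each of which already holds some of the messages. The simplest scheme partitions the side information graph $G$ into cliques and sends one sum per clique, for a total of $\chi(\compl G)$ symbols. The best scalar linear code over $\F_q$ has length $\lind_q(G)$, which equals the minrank of $G$ \cite{BBJK} and can be much smaller. We ask how large $\chi(\compl G)$ can be when $\lind_q(G)\le k$.

Graph homomorphisms turn this into a question about one graph. For undirected graphs and $q=2$, the answer is the chromatic number of a graph $G_k$ introduced by Peeters \cite{Peeters} (see \cite[Lemma~3.2]{CH}). For digraphs and all $q$, the corresponding object is the digraph $H_k^q$ of \cite{EJitw}. By colouring $\compl{H_k^q}$ and finding a large clique in $H_k^q$, it is shown in \cite{EJ} that $\lind_q(G)\le k$ implies
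\begin{equation}\label{eq:old}
\chi(\compl G)\le\frac{q^k-1}{q-1},\qquad
\frac{|G|}{\omega(G)}\le\frac{4q(q^k-1)}{(q^2-1)(q-1)}.
\end{equation}

The first inequality is a form of the bound $\lind_q(G)\ge\log_q\chi(\compl G)$ of Langberg and Sprintson \cite{LS}. That bound also appears in the later work of Chawin and Haviv \cite[Claim~2.8]{ChaH}, and it is known to be tight up to a constant factor. The order of $\chi(G_k)$ is a finer question. It is known that $\chi(G_3)=4$, but to our knowledge no upper bound $o(2^k)$ has been proved. From below, Chlamt\'a\v{c} and Haviv \cite{CH} showed that the vector chromatic number of $G_k$ is about $2^{k/2}$, and they observed that $\chi(G_k)$ is exponentially larger. In fact $\chi(G_k)=\Omega(2^k/k)$ follows from a theorem of Blokhuis, Brouwer and G\"uven \cite{BBG}, as we recall after Lemma~\ref{lem:cliqueU}. We claim no novelty for this binary lower bound.

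Our main result is a matching upper bound over every fixed field. We prove that an undirected graph with $\lind_q(G)\le k$, where $k\ge2$, satisfies
\[
\chi(\compl G)=O\!\left(\frac{q^{k-2}\log q}{k}\right)
\]
with an absolute constant, and that some such graph has $\chi(\compl G)\ge q^{k-2}/(2k\ln q)$. Thus $\chi(G_k)=\Theta(2^k/k)$. The upper bound comes from a statement about all digraphs, namely that $\compl G$ splits into this many acyclic sets. For $k\ge3$ we also show that the largest ratio $|G|/\omega(G)$ of an undirected graph is $\Theta(q^{k-2}/(k\log q))$, uniformly in $q$ and $k$.

For digraphs and the ordinary chromatic number, no factor growing with $k$ can be gained. The first bound in \eqref{eq:old} can be replaced by $O(q^{k-2}\log q)$, and neither bound can be brought below $q^{k-2}$.

The large colour classes that we use are unions of rectangles along a chain of subspaces, like the extremal cocliques of \cite{BBG}. The difficulty is to cover all vertices with few of them. The greedy bound \cite{Lovasz} loses the logarithm of the size of a class. For fixed $q$ this is a factor of order $k$, which cancels the whole gain. We use instead an explicit recursion that roughly doubles the dimension and roughly halves the density of the covering. Removing a logarithm by a recursive product is a familiar strategy for covering codes \cite{CEK}, and Carleson's iterated families of rectangles \cite{Carleson} suggested looking for such a recursion here. We use no result from either source.

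Section~\ref{sec:notation} fixes the notation and recalls the homomorphism framework. Section~\ref{sec:cover} proves the covering theorem. Section~\ref{sec:main} contains the results on index coding, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Problem Statement}\label{sec:notation}

\subsection{Notation and Preliminaries}
We write $[m:n]=\{m,\dots,n\}$ and $\log=\log_2$. The restriction of a word $x$ to a set $S$ of coordinates is $x_S$, and $\inner{x}{y}=\sum_ix_iy_i$.

Digraphs have no loops. An undirected graph is viewed as a digraph in which every edge is present in both directions. The complement $\compl G$ has an edge $(u,v)$, $u\ne v$, exactly when $G$ does not. We write $|G|$ for the number of vertices, and $\omega(G)$ for the largest size of a set of vertices any two of which are joined in both directions. The chromatic number $\chi(G)$ is the least number of edgeless sets that partition the vertices. Thus $\chi(\compl G)\ge|G|/\omega(G)$.

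\begin{definition}[see \cite{NL}]
The \emph{dichromatic number} $\dichi(G)$ is the least number of acyclic sets that partition the vertices of $G$. Two opposite edges count as a directed cycle.
\end{definition}

We have $\dichi(G)\le\chi(G)$, with equality for undirected graphs. We write $G\to H$ if there is a homomorphism, that is, a map of vertices that sends edges to edges. In that case $\chi(G)\le\chi(H)$. Also $\dichi(G)\le\dichi(H)$, because the image of a directed cycle contains a directed cycle.

For undirected graphs, the fractional chromatic number $\chi_f$ is also monotone under homomorphisms. It satisfies $|G|/\omega(G)\le\chi_f(\compl G)\le\chi(\compl G)$, and the first inequality is an equality if $G$ is vertex-transitive \cite[Chapter~7]{GR}.

\subsection{Problem Statement}
Each vertex of a digraph $G$ is a receiver that wants its own message, an element of $\F_q$, and knows the messages of its out-neighbours. The \emph{scalar linear index} $\lind_q(G)$ is the least number of linear combinations of the messages whose broadcast lets every receiver decode. It is at least the size of any independent set of $G$. We want the largest values of $\chi(\compl G)$ and $|G|/\omega(G)$ subject to $\lind_q(G)\le k$.

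\subsection{Index Coding via Graph Homomorphism}
Let $\set V$ be the set of nonzero vectors of $\F_q^k$ whose first nonzero entry is $1$.

\begin{framed}
\begin{construction}[Graphs $H_k^q$ and $U_k^q$]
The vertices of both graphs are the pairs $(v,w)\in\set V\times\set V$ with $\inner vw\ne0$. The digraph $H_k^q$ of \cite{EJitw} has an edge from $(v,w)$ to another vertex $(v',w')$ if $\inner v{w'}\ne0$. The undirected graph $U_k^q$ is obtained by forgetting directions: it joins these two vertices if $\inner v{w'}\ne0$ or $\inner{v'}w\ne0$.
\end{construction}
\end{framed}

Rescaling $v$ or $w$ does not affect these conditions, so we may represent a vertex by any nonzero multiples of its vectors. Peeters' graph $G_k$ is $\compl{U_k^2}$. The number of vertices is $q^{k-1}(q^k-1)/(q-1)$, so
\begin{equation}\label{eq:size}
q^{2k-2}\le|H_k^q|=|U_k^q|\le2q^{2k-2}.
\end{equation}

\begin{theorem}[{\cite{EJitw}; see \cite[Theorem~2 and Lemma~1]{EJ}}]\label{thm:universal}
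A digraph $G$ has $\lind_q(G)\le k$ if and only if $\compl G\to\compl{H_k^q}$. Moreover, $H_k^q$ is vertex-transitive.
\end{theorem}

It follows that $U_k^q$ is vertex-transitive. The edges of $\compl{U_k^q}$ are exactly the pairs of opposite edges of $\compl{H_k^q}$. Hence an undirected graph has $\lind_q(G)\le k$ if and only if $\compl G\to\compl{U_k^q}$. The $k$ vertices $(e_i,e_i)$ given by the standard basis form an independent set, so $\lind_q(H_k^q)=\lind_q(U_k^q)=k$.

\section{A Covering Problem for Pairs of Words}\label{sec:cover}

\begin{definition}
Let $I$ be a finite set of coordinates, let $a,b\in\F_q^I$ and let $S\subseteq I$. The \emph{cell} $R(a,b,S)$ is the set of pairs $(x,y)\in\F_q^I\times\F_q^I$ with
\[
x_{I\setminus S}=a_{I\setminus S}\quad\text{and}\quad y_S=b_S.
\]
For an ordering $\sigma$ of $I$, the \emph{staircase} $(a,b,\sigma)$ is the union of the cells $R(a,b,S)$ over the $|I|+1$ initial segments $S$ of $\sigma$. A \emph{double cell} is a set of the form $R(a,b,\varnothing)\cup R(a,b,T)$.
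\end{definition}

Let $c(n)$ be the least number of staircases that cover $\F_q^n\times\F_q^n$, and put $\rho(n)=c(n)/q^n$. Then $\rho(0)=1$. A cell has $q^n$ elements, so $\rho(n)\ge1/(n+1)$. Also $\rho(n+1)\le\rho(n)$: put the new coordinate last in every ordering, and let the new entry of $a$ take all $q$ values.

We show that the volume bound is attained up to a constant. The first step is to cover all pairs by little more than $q^d/2$ double cells in a suitable dimension $d$.

\begin{lemma}\label{lem:double}
Let $r\ge2$ and $d=r^2(2^r+1)$. Then $\F_q^d\times\F_q^d$ can be covered by at most $\frac12\left(1+\frac73\,2^{-r}\right)q^d$ double cells.
\end{lemma}
\begin{proof}
Put $N=2^r$ and $\Gamma=\F_q^r$, so that $|\Gamma|\ge N\ge4$. Split $\Gamma$ as evenly as possible into parts $\Gamma_1,\dots,\Gamma_N$. Their densities $p_j=|\Gamma_j|/|\Gamma|$ sum to $1$ and satisfy $p_j\le2/N\le1/2$.

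View a word of $\F_q^d$ as $r$ rows, each of the form $(u_0,u_1,\dots,u_N)\in\Gamma^{N+1}$. A position $j\in[1:N]$ of a row is \emph{marked} if $u_j\in\Gamma_j$. Position $0$ is never marked. The \emph{leading row} of a word is its first row with at most one mark. A word has type $0$ or type $1$ if its leading row has that many marks, and type $2$ if it has no leading row.

We take one double cell $R(a,b,\varnothing)\cup R(a,b,T)$ for each word $a$ of type $1$ or $2$. For type $2$, let $b=a$ and $T=\varnothing$. For type $1$, let $j$ be the marked position of the leading row. Let $T$ consist of the coordinates in positions $0$ and $j$ of that row, and obtain $b$ from $a$ by exchanging the symbols in these two positions.

These double cells cover every pair $(x,y)$. If $x$ has type $1$ or $2$, take $a=x$. Suppose that $x$ has type $0$. Let $u$ be its leading row, and let $u'$ be the row of $y$ with the same index. Choose $j$ with $u'_0\in\Gamma_j$. Obtain $a$ from $x$ by replacing $u_0$ with $u'_j$, and $u_j$ with $u'_0$. The earlier rows are unchanged, and this row now has its only mark at $j$. So $a$ has type $1$. It agrees with $x$ outside $T$, and $b_T=y_T$. Hence $(x,y)\in R(a,b,T)$.

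It remains to count. Let $P_i$ be the probability that a uniformly random row has exactly $i$ marks. Since $1-p\ge4^{-p}$ for $0\le p\le1/2$, we have $P_0=\prod_j(1-p_j)\ge1/4$. Also
\[
1\le\frac{P_1}{P_0}=\sum_{j=1}^N\frac{p_j}{1-p_j}\le\frac N{N-2}.
\]
So $\lambda=P_1/(P_0+P_1)$ lies between $1/2$ and $N/(2N-2)$. The fraction of words of type $2$ is $\varepsilon=(1-P_0-P_1)^r\le1/N$, and the fraction of type $1$ is $(1-\varepsilon)\lambda$. Their sum is
\[
\lambda+(1-\lambda)\varepsilon\le\frac12\left(1+\frac1{N-1}+\frac1N\right)\le\frac12\left(1+\frac7{3N}\right).\qedhere
\]
\end{proof}

The second step lets one family of staircases serve both halves of a double cell.

\begin{lemma}\label{lem:glue}
If $\F_q^d\times\F_q^d$ is covered by $\kappa q^d$ double cells, then $\rho(2m+d)\le\kappa\rho(m)$ for every $m\ge0$.
\end{lemma}
\begin{proof}
Split the coordinates into blocks $M,D,M'$ of sizes $m,d,m$, and identify both $M$ and $M'$ with $[1:m]$. Fix a double cell $R(a^*,b^*,\varnothing)\cup R(a^*,b^*,T)$ on $D$. It suffices to cover all pairs $(x,y)$ for which $(x_D,y_D)$ lies in this double cell by $q^mc(m)$ staircases. The total is then at most $\kappa q^{2m+d}\rho(m)$.

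Let $\set C$ be an optimal covering in dimension $m$. For each $(a,b,\sigma)\in\set C$ and each $z\in\F_q^m$, take the staircase with
\[
\tilde a=(a,\;a^*,\;z),\qquad\tilde b=(b+z,\;b^*,\;a).
\]
Its ordering lists $M$ in the order $\sigma$, then $T$, then $M'$ in the reverse of $\sigma$, and finally $D\setminus T$.

Suppose first that $x_D=a^*$. Put $z=x_{M'}$. Choose $(a,b,\sigma)\in\set C$ and an initial segment $S$ of $\sigma$ such that
\[
(x_M,\;y_M-z)\in R(a,b,S).
\]
Then $(x,y)\in R(\tilde a,\tilde b,S)$, where $S$ is taken inside $M$.

Suppose next that $(x_D,y_D)\in R(a^*,b^*,T)$. Choose $(a,b,\sigma)\in\set C$ and an initial segment $S$ of $\sigma$ such that
\[
(y_{M'},\;y_M-x_{M'})\in R(a,b,S),
\]
and put $z=y_M-b$. Then $y_M=b+z$, the word $y_{M'}$ agrees with $a$ outside $S$, and $x_{M'}$ agrees with $z$ on $S$. Therefore $(x,y)\in R(\tilde a,\tilde b,\tilde S)$ for $\tilde S=M\cup T\cup(M'\setminus S)$, where now $S$ is taken inside $M'$. Since $M'$ is listed in reverse, $\tilde S$ is an initial segment.
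\end{proof}

\begin{theorem}\label{thm:cover}
For all $q$ and all $n\ge0$,
\[
\frac{q^n}{n+1}\le c(n)\le\frac{1600\,q^n}{n+1}.
\]
\end{theorem}
\begin{proof}
Only the upper bound remains to be proved. For $i\ge0$ put $r_i=2+\lfloor i/2\rfloor$ and $d_i=r_i^2(2^{r_i}+1)$. Define $m_0=0$ and $m_{i+1}=2m_i+d_i$. Since $\sum_i2^{-r_i}=1$, Lemmas~\ref{lem:double} and~\ref{lem:glue} give
\[
\rho(m_i)\le2^{-i}\prod_{h<i}\left(1+\tfrac73\,2^{-r_h}\right)\le e^{7/3}\,2^{-i}<11\cdot2^{-i}.
\]
On the other hand,
\[
\frac{m_i}{2^i}=\sum_{h<i}\frac{d_h}{2^{h+1}}\le12\sum_{r\ge2}r^2(2^{-r}+4^{-r})<72,
\]
as the last sum equals $11/2+53/108$. Given $n$, choose $i$ with $m_i\le n<m_{i+1}$. Then $n+1\le144\cdot2^i$, and so $\rho(n)\le\rho(m_i)\le11\cdot144/(n+1)$.
\end{proof}

\section{Main Results}\label{sec:main}
We first colour $\compl{H_k^q}$ by means of Theorem~\ref{thm:cover} and estimate the clique numbers of $H_k^q$ and $U_k^q$. We then derive lower bounds on the scalar linear index, each with an example showing how close it is to optimal. Throughout, $C=2\cdot10^5$. We have not tried to optimise the constants.

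\subsection{Properties of $H_k^q$ and $U_k^q$}
Fix a family $\set Z$ of at most $2\lceil\log q\rceil\le4\log q$ subsets of $\F_q$ with the following property: whenever $s\ne t$, some $Z\in\set Z$ contains $s$ but not $t$. The usual choice is to label the elements by binary strings and take the sets on which one given bit has one given value.

\begin{framed}
\begin{construction}[Colours and levels]\label{cons:colour}
For each $n\in[0:k-2]$, fix a covering $\set C_n$ of $\F_q^n\times\F_q^n$ by staircases. Given a vertex $(v,w)$, let $i$ be the first nonzero coordinate of $v$ and $j$ the last nonzero coordinate of $w$. Since $\inner vw\ne0$, we have $i\le j$. Scale so that $v_i=w_j=1$.

If $i=j$, the vertex gets colour $i$ and level $0$.

If $i<j$, put $x=v_{[i+1:j-1]}$ and $y=w_{[i+1:j-1]}$. Choose $(a,b,\sigma)\in\set C_{j-i-1}$ and an initial segment $S$ of $\sigma$ with $(x,y)\in R(a,b,S)$. Put
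\[
s=v_j+\inner{x-a}b,\qquad t=-w_i-\inner ay,
\]
and choose $Z\in\set Z$ with $s\in Z$ and $t\notin Z$. The vertex gets colour $(i,j,a,b,\sigma,Z)$ and level $|S|$.
\end{construction}
\end{framed}

\begin{lemma}\label{lem:levels}
The set $Z$ in Construction~\ref{cons:colour} exists. Every edge of $\compl{H_k^q}$ inside a colour class leads to a strictly smaller level.
\end{lemma}
\begin{proof}
If $(v,w)$ and $(v',w')$ both have colour $i$, then $\inner v{w'}=1$, so there is no edge.

Now take two vertices, possibly equal, with the same $i<j$ and the same staircase. Use primes for the data of the second, and assume $|S|\le|S'|$, so that $S\subseteq S'$. The vector $x-a$ vanishes outside $S$, and $y'-b$ vanishes on $S'$. Hence $\inner{x-a}{y'-b}=0$, which gives
\begin{align*}
\inner v{w'}&=w'_i+\inner x{y'}+v_j\\
&=w'_i+\inner{x-a}b+\inner a{y'}+v_j=s-t'.
\end{align*}
Taking the two vertices equal shows that $s\ne t$, so $Z$ exists. If they have the same colour, then $s\in Z$ and $t'\notin Z$. Thus $\inner v{w'}\ne0$, and $\compl{H_k^q}$ has no edge from $(v,w)$ to $(v',w')$.
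\end{proof}

\begin{lemma}\label{lem:colour}
For all $q$ and all $k\ge2$,
\[
\dichi(\compl{H_k^q})\le\frac{Cq^{k-2}\log q}{k},\qquad\chi(\compl{H_k^q})\le18\,q^{k-2}\log q.
\]
\end{lemma}
\begin{proof}
For $u\in[0:k-2]$ there are $u+1$ pairs $(i,j)$ with $j-i-1=k-2-u$. So the number of colours is at most
\begin{equation}\label{eq:count}
k+4\log q\sum_{u=0}^{k-2}(u+1)\,|\set C_{k-2-u}|.
\end{equation}
By Lemma~\ref{lem:levels}, every colour class is acyclic. Take the coverings of Theorem~\ref{thm:cover}. Since $(u+1)(k-1-u)\ge k-1$, the sum in \eqref{eq:count} is at most
\[
\frac{1600\,q^{k-2}}{k-1}\sum_{u\ge0}\frac{(u+1)^2}{2^u}=\frac{19200\,q^{k-2}}{k-1}.
\]
The first bound follows, using $k-1\ge k/2$ and $k^2\le5\cdot2^{k-2}$.

For the second bound, let $\set C_n$ contain one staircase for each $a\in\F_q^n$, and always choose $a=x$ and $S=\varnothing$. All levels are then $0$, so the colour classes are edgeless. The sum in \eqref{eq:count} is at most $4q^{k-2}$, and $k\le2q^{k-2}$.
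\end{proof}

The next lemma is a standard bound for incidence-free sets of points and hyperplanes (compare \cite{Haemers}). We include the short proof.

\begin{lemma}\label{lem:rect}
Let $A,B\subseteq\set V$ satisfy $\inner vw\ne0$ for all $v\in A$ and $w\in B$. Then $|A||B|\le q^k$. In particular, $\omega(H_k^q)\le q^k$.
\end{lemma}
\begin{proof}
Let $\psi$ be a nontrivial additive character of $\F_q$. For $u\in\F_q^k$ put $F(u)=\sum_{v\in A}\sum_{\lambda\ne0}\psi(\inner{\lambda v}u)$. The vectors $\lambda v$ are distinct, so Parseval's identity gives $\sum_u|F(u)|^2=q^k(q-1)|A|$. If $u$ is one of the $(q-1)|B|$ nonzero multiples of a member of $B$, then $F(u)=-|A|$. Hence $|B||A|^2\le q^k|A|$. A clique of $H_k^q$ lies in the product of its two projections, and these satisfy the hypothesis.
\end{proof}

\begin{lemma}\label{lem:cliqueU}
For all $q$ and $k$, we have $\omega(U_k^q)\le2kq^k\ln q$.
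\end{lemma}
\begin{proof}
Let $K$ be a clique, and let $P$ be the set of first components of its members. For $v\in P$ define
\begin{align*}
B_v&=\{w:(v,w)\in K\},\\
A_v&=\{v'\in P:\inner{v'}w\ne0\text{ for all }w\in B_v\}.
\end{align*}
Then $v\in A_v$, and $|A_v||B_v|\le q^k$ by Lemma~\ref{lem:rect}.

For distinct $v,v'\in P$ we have $v'\in A_v$ or $v\in A_{v'}$. Otherwise there are $w\in B_v$ and $w'\in B_{v'}$ with $\inner{v'}w=\inner v{w'}=0$, contradicting that $K$ is a clique.

List $P$ as $v^1,v^2,\dots$ in nondecreasing order of $|A_v|$. Then
\[
j\,|A_{v^j}|\ge\sum_{i\le j}|A_{v^i}|\ge j+\binom j2,
\]
so $|B_{v^j}|\le2q^k/(j+1)$. Summing over $j\le|P|\le q^k-1$ gives $|K|\le2q^k\ln(q^k)$.
\end{proof}

For $q=2$, a bound of the same order follows from \cite{BBG}. That paper shows that a family of point--hyperplane flags of $\F_q^{k+1}$, no two of them opposite, has at most $\sum_{i=1}^kiq^{i-1}$ members. The map $(v,w)\mapsto((v,1),(w,1))$ sends a clique of $U_k^2$ to such a family.

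We now show that Lemma~\ref{lem:cliqueU} has the right order in both $k$ and $q$. The construction combines a chain of subspaces over the prime field with boxes of small integers. Such boxes are a known source of incidence-free pairs (see, e.g., \cite{MP}).

\begin{lemma}\label{lem:bigclique}
For all $q$ and all $k\ge3$,
\[
\omega(U_k^q)\ge\tfrac1{64}(k-2)\,q^k\ln q.
\]
\end{lemma}
\begin{proof}
Write $q=p^e$ with $p$ prime. Put $n=e(k-2)$ and $g=\lfloor(p+1)/3\rfloor$, so that $g\ge p/4$ and $3g-2\le p-1$. Identify $\F_p$ with $[0:p-1]$, and let $\Tr:\F_q\to\F_p$ be the trace. The form $\Tr\inner xy$ on $\F_q^{k-2}$ is nondegenerate. In a pair of dual bases over $\F_p$ it equals $\sum_{i=1}^n\xi_i\eta_i$, where $\xi$ and $\eta$ are the coordinates of $x$ and $y$.

Let $K$ consist of the pairs $v=(1,x,\lambda)$, $w=(\mu,y,1)$ with $x\ne0$ that satisfy the following conditions. Here $i$ is the last index with $\xi_i\ne0$.
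\begin{enumerate}
\item $\eta_1=\dots=\eta_{i-1}=0$;
\item $\xi_i\eta_i\le g-1$, the product being taken in the integers;
\item $\Tr\lambda\in[1:g]$ and $\Tr\mu\in[0:g-1]$.
\end{enumerate}
Take two such pairs, possibly equal, with $(i,\xi_i)\le(i',\xi'_{i'})$ in the lexicographic order. If $i<i'$, then $\Tr\inner x{y'}=0$. If $i=i'$, then $\Tr\inner x{y'}$ is the integer $\xi_i\eta'_i\le\xi'_i\eta'_i\le g-1$. In both cases
\[
\Tr\inner v{w'}=\Tr\mu'+\Tr\inner x{y'}+\Tr\lambda\in[1:3g-2],
\]
so $\inner v{w'}\ne0$. Thus the members of $K$ represent vertices, and they form a clique. These vertices are distinct because $v_1=w_k=1$.

For given $i$ and $\xi_i$, there are $\lceil g/\xi_i\rceil$ choices of $\eta_i$. There are $p^{n-1}$ choices of the remaining coordinates of $x$ and $y$, and $(gq/p)^2$ choices of $\lambda$ and $\mu$. Since $\sum_{\xi=1}^{p-1}1/\xi\ge\ln p$,
\[
|K|\ge np^{n-1}g\ln p\,\Big(\frac{gq}p\Big)^2=\Big(\frac gp\Big)^3(k-2)\,q^k\ln q.\qedhere
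\]
\end{proof}

\subsection{Lower Bounds and Their Tightness}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $k\ge2$. Every digraph with $\lind_q(G)\le k$ satisfies
\[
\dichi(\compl G)\le\frac{Cq^{k-2}\log q}k.
\]
If $G$ is undirected, the same bound holds for $\chi(\compl G)$. Conversely, the undirected graph $U_k^q$ has $\lind_q(U_k^q)=k$ and
\[
\chi(\compl{U_k^q})\ge\frac{q^{k-2}}{2k\ln q}.
\]
Hence, for fixed $q$, the largest value of $\chi(\compl G)$ over undirected graphs with $\lind_q(G)\le k$ is $\Theta(q^k/k)$. In particular, $\chi(G_k)=\Theta(2^k/k)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:universal}, $\dichi(\compl G)\le\dichi(\compl{H_k^q})$, and Lemma~\ref{lem:colour} applies. For undirected graphs, $\dichi=\chi$. The converse follows from $\chi(\compl{U_k^q})\ge|U_k^q|/\omega(U_k^q)$, together with \eqref{eq:size} and Lemma~\ref{lem:cliqueU}.
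\end{proof}

Solving for $k$ gives a lower bound on the scalar linear index. The two error terms below are bounded by an absolute constant, and they tend to $0$ as $q\to\infty$.

\begin{corollary}\label{cor:lind}
Let $G$ be a digraph with $\chi:=\dichi(\compl G)\ge2$; for undirected $G$ this is $\chi(\compl G)$. Then
\[
\lind_q(G)\ge\log_q(\chi\log\chi)+2-\log_q\!\big(C(\log q)^2\big).
\]
For $G=U_k^q$ with $k\ge3$, we have
\[
\lind_q(G)\le\log_q(\chi\log\chi)+2+\log_q40.
\]
\end{corollary}
\begin{proof}
Let $k=\lind_q(G)$. The digraph $H_1^q$ has a single vertex, so $k\ge2$. By \eqref{eq:old}, $k\ge\log\chi/\log q$. Theorem~\ref{thm:main} therefore gives
\[
q^{k-2}\ge\frac{k\chi}{C\log q}\ge\frac{\chi\log\chi}{C(\log q)^2}.
\]
For $G=U_k^q$, put $X=q^k$. We have $q^{k-2}\ge X^{1/3}$ and $\ln X\le6X^{1/6}$, so Theorem~\ref{thm:main} gives $\chi\ge X^{1/6}/12$. Since $\chi\ge2$, it follows that $\ln X\le6\ln(12\chi)\le20\log\chi$. Thus $q^{k-2}\le2\chi\ln X\le40\chi\log\chi$.
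\end{proof}

For the ratio bound we obtain the right order in both parameters.

\begin{theorem}\label{thm:ratio}
Let $k\ge3$. Every undirected graph with $\lind_q(G)\le k$ satisfies
\[
\frac{|G|}{\omega(G)}\le\chi_f(\compl G)\le\frac{384\,q^{k-2}}{k\ln q},
\]
while $|U_k^q|/\omega(U_k^q)\ge q^{k-2}/(2k\ln q)$.
\end{theorem}
\begin{proof}
We have $\compl G\to\compl{U_k^q}$, and $U_k^q$ is vertex-transitive. So $\chi_f(\compl G)\le|U_k^q|/\omega(U_k^q)$. Now apply \eqref{eq:size} and Lemmas~\ref{lem:cliqueU} and~\ref{lem:bigclique}, noting that $k-2\ge k/3$.
\end{proof}

Finally, we return to the ordinary chromatic number of digraphs.

\begin{theorem}\label{thm:digraph}
Let $k\ge2$. Every digraph with $\lind_q(G)\le k$ satisfies $\chi(\compl G)\le18\,q^{k-2}\log q$, while
\[
\chi(\compl{H_k^q})\ge\frac{|H_k^q|}{\omega(H_k^q)}\ge q^{k-2}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:universal} and Lemma~\ref{lem:colour}. The lower bound follows from \eqref{eq:size} and Lemma~\ref{lem:rect}.
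\end{proof}

So for digraphs the second bound in \eqref{eq:old} is optimal up to an absolute constant. The first can be improved by a factor of order $q/\log q$, but not by more than order $q$. In particular, for fixed $q$ the gain of a factor $k$ in Theorem~\ref{thm:main} is not available for the ordinary chromatic number of digraphs.

\section{Conclusion}\label{sec:conclusion}
Over a fixed field $\F_q$, an undirected graph with a scalar linear index code of length $k$ can be covered by $O(q^k/k)$ cliques, and this order is best possible. For digraphs the worst case has order $q^k$. For undirected graphs and $k\ge3$, the fractional version has order $q^{k-2}/(k\log q)$, uniformly over all finite fields.

We have not determined the exact dependence of the integer clique cover number on $q$. Our bounds differ by a factor of order $(\log q)^2$ in Theorem~\ref{thm:main}, and of order $\log q$ in Theorem~\ref{thm:digraph}. We also do not know whether $k\,\chi(G_k)/2^k$ converges, or whether $\chi(G_k)/\chi_f(G_k)$ tends to $1$.

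\end{document}
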